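\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\Sx}{\widehat\Sigma_x}
\newcommand{\Sy}{\widehat\Sigma_y}
\newcommand{\Sxy}{\widehat\Sigma_{xy}}
\newcommand{\eps}{\varepsilon}

\title{Sparse CCA: Unconditional Barriers for Adaptive,\\ Approximately Solved Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

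\begin{document}
\maketitle

\begin{abstract}
Exhaustive search estimates a pair of $s$-sparse canonical vectors with correlation $\lambda$ from $n$ observations once $n\lambda^2$ exceeds $s$ by a logarithmic factor. Known convex methods need $n\lambda^2$ of order $s^2$ in high dimensions. A lower bound for one relaxation leaves open whether rounding, or further programs built from earlier solutions, can close this gap. We rule this out, with no hardness assumption, in the following model. A procedure has unlimited computing power and knows both marginal sample covariance matrices. It accesses the sample cross-covariance through normalized semidefinite programs of size $R$, each solved up to an adversarial error that is a small fraction of $\lambda$. The calls are adaptive, their number may be exponential in $s$, and each is specified by $B$ bits. If $\lambda\le 1/\mathrm{polylog}(n)$, $s\le n\lambda^2\le\min\{s^2/\log R,\,p,\,m\}/\mathrm{polylog}(n)$ and $B\le(n\lambda^2)^2$, where $p,m$ are the dimensions, then the answers can be made nearly independent of the canonical vectors. A single program matches this size bound up to logarithmic factors in the exponent, and some bound on $B$ is necessary. The proof rests on an inequality for the Wills functional of the near-optimal set of a convex program with Gaussian objective.
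\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) looks for linear combinations $u'X$ and $v'Y$ of two random vectors $X\in\R^p$ and $Y\in\R^m$ whose correlation is as large as possible. In high dimensions one assumes that $u$ and $v$ are sparse. The standard setting for theory is the canonical pair model \cite{CGRZ}, which in rank one reads
\begin{equation}\label{eq:model}
\Sigma_{xy}=\lambda_1\Sigma_xuv'\Sigma_y,\qquad u'\Sigma_xu=v'\Sigma_yv=1 .
\end{equation}
Suppose that $u$ and $v$ have at most $s$ nonzero entries and $\lambda_1\ge\lambda$. Exhaustive search is consistent when $n\lambda^2\gg s\log(p+m)$ \cite{GMRZ}. Gao, Ma and Zhou \cite{GMZ} proposed a tractable estimator, CoLaR, which is rate optimal when $n\lambda^2\gtrsim s^2\log(p+m)$. They argued from the Planted Clique hypothesis that such a condition cannot be avoided.

The structure of CoLaR shows why an unconditional version of this barrier is delicate. Its first stage is a semidefinite program whose constraints depend on the sample covariances $\Sx$ and $\Sy$. The error bound for that program is not optimal. The optimal rate is reached only after its solution has been rounded and used to build a second program. Thus a lower bound on the value of a fixed relaxation does not settle what convex methods can do. Three questions arise.
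(1) Can a relaxation whose value is uninformative still be rounded to a good estimator?
(2) Can a sequence of programs, each built from the earlier solutions and from $\Sx,\Sy$, do better than one?
(3) How large must the programs be at a given sample size?

\subsection{Main contributions}

\paragraph{A barrier for adaptive procedures}
We consider procedures that see $\Sxy$ only through approximate solutions of semidefinite programs obeying the usual CCA normalization. Preprocessing, rounding and the choice of the next program are unrestricted, except that a call must be specified by $B$ bits. Theorem \ref{thm:lower} concerns weak correlations, $\lambda\le1/\mathrm{polylog}(n)$, and sample sizes with
\[
s\le n\lambda^2\le \min\{s^2/\log R,\ p,\ m\}/\mathrm{polylog}(n).
\]
Under explicit bounds on $B$ and on the number of calls, it shows that a solver with error a small fraction of $\lambda$ can answer every call from a data set that has no correlation at all. So the answer to (1) and (2) is negative in this model.

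Earlier evidence for the barrier comes from reductions \cite{BR,GMZ} and low-degree polynomials \cite{LM}. For sparse PCA and related models there are lower bounds for particular relaxations and penalties \cite{KNV,MW,HKPRSS,OJFEH}. Lower bounds for all semidefinite formulations of a given size began with \cite{LRS} and have recently become exponential \cite{OAI,KL,BI}. Those results concern one program, fixed in advance. The treatment of solver error here follows the statistical query model \cite{Kearns}, with optimizers in place of expectations.

\paragraph{Matching procedures}
One program of size $\exp\{C(1+s^2/(n\lambda^2))\log^2(p+m)\}$ attains small constant loss for all well-conditioned marginal covariances, provided $n\lambda^2\ge Cs\log(p+m)$ (Theorem \ref{thm:upper}). This answers (3) in the range above, up to logarithmic factors in the exponent. The bound on $B$ cannot be removed. When $p=m$ is not too large, the barrier holds for $B$ up to a constant multiple of $pm$ and fails for $B$ of order $pm\log n$ (Proposition \ref{prop:bits}).

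\paragraph{Near-optimal sets of random programs}
The main difficulty is that later programs are correlated with the noise. Counting descriptions is a standard remedy \cite{DFHPRR}, but concentration of the optimal value supports it only for $B\lesssim n\lambda^2$. That is too few bits to pass on even an $s\times s$ block. Theorem \ref{thm:wills} is the main new tool. It shows that, simultaneously for $2^B$ convex programs with the same Gaussian objective, each near-optimal set has small Gaussian width after $2B$ directions are removed. It holds for every $B$ and does not use semidefinite structure.

\subsection{Organization}
Section \ref{sec:problem} defines the model. Sections \ref{sec:lower} and \ref{sec:upper} state the lower and upper bounds. Section \ref{sec:geometry} presents the geometric results, and Section \ref{sec:proofs} contains the proofs.

\subsection{Notation}
A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm and $\fn{\cdot}$, $\op{\cdot}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The orthogonal projection on a subspace $E$ is $\Pi_E$. For a compact set $S$, let $h_S(z)=\max_{y\in S}\ip zy$ and $w(S)=\E h_S(G)$, where $G$ is standard Gaussian. A \emph{spectrahedron of size $R$} is the intersection of the cone of $R\times R$ positive semidefinite matrices with an affine subspace. A set has \emph{size at most $R$} if it is an affine image of such a spectrahedron. For $R\ge16$ put
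\[
D(R)=\log R\,(\log\log R)^3 .
\]
The constants $c,C$ are positive and absolute unless stated otherwise, and $C$ may change from line to line.

\section{Problem Formulation}\label{sec:problem}

\subsection{Parameter space and loss}
The rows of the data matrices $X\in\R^{n\times p}$ and $Y\in\R^{n\times m}$ are $n$ independent centered Gaussian pairs. Put $\Sx=X'X/n$, $\Sy=Y'Y/n$ and $\Sxy=X'Y/n$. For a constant $M\ge2$, the class $\mathcal F(s,p,m,\lambda;M)$ consists of the models \eqref{eq:model} in which $u,v$ are $s$-sparse, $\lambda\le\lambda_1\le1-1/M$, and the eigenvalues of $\Sigma_x,\Sigma_y$ lie in $[1/M,M]$. We write $\Prob_{u,v}$ for the model with $\Sigma_x=I_p$, $\Sigma_y=I_m$ and $\Sigma_{xy}=\lambda uv'$, and $\Prob_0$ for the same model with $\Sigma_{xy}=0$. The loss is the prediction loss of \cite{GMZ},
\[
L(\widehat u,u)=\min_{\pm}\|\Sigma_x^{1/2}(\pm\widehat u-u)\|^2 .
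\]

\subsection{Semidefinite procedures}
A \emph{program of size $R$} is a problem
\begin{equation}\label{eq:program}
\max_{Z\in\mathcal Z}\ f(Z),\qquad f(Z)=\ip{\Sxy}{F(Z)}-\mathrm{pen}(Z).
\end{equation}
Here $\mathcal Z$ is a nonempty compact spectrahedron of size at most $R$, the maps $F$ and $\mathrm{pen}$ are affine, and
\begin{equation}\label{eq:norm}
\|\Sx^{1/2}F(Z)\Sy^{1/2}\|_*\le1\qquad\text{for all }Z\in\mathcal Z .
\end{equation}
Condition \eqref{eq:norm} is the convex form of the unit variance constraints of CCA, as in \cite{GMZ}. It fixes the scale of the objective. Convex penalties and constraints with a semidefinite description enter through the auxiliary entries of $Z$.

An \emph{$\eps$-answer} to \eqref{eq:program} is a pair $(Z,\nu)\in\mathcal Z\times\R$ with $f(Z)\ge\max f-\eps$ and $|\nu-\max f|\le\eps$. An \emph{$\eps$-solver} is any rule, possibly randomized, that sees the data and always returns $\eps$-answers.

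An \emph{$(R,B,T)$-procedure} works as follows.
\begin{enumerate}
\item It receives $\Sx$, $\Sy$ and an independent random seed $\omega$. From these it forms a library of $2^B$ programs of size $R$.
\item It calls the solver $T$ times. Each call names a program in the library, chosen from everything seen so far.
\item It outputs any function $\widehat u$ of its \emph{transcript}, which consists of $\Sx,\Sy,\omega$ and all the answers.
\end{enumerate}
All these maps are only required to be measurable. There is no limit on time or memory, and the library is never written out.

\begin{remark}
The first stage of CoLaR in rank one is \eqref{eq:program} with an $\ell_1$ penalty on $F$. Without sample splitting, its second stage maximizes $a'\Sxy\widehat v-a'\Sx a/2-\rho\|a\|_1$. When $\widehat v'\Sy\widehat v=1$, the maximizer has $a'\Sx a\le1$, so this is again a program of the above form, with $F=a\widehat v'$. The call is specified by $\widehat v$ to finite precision. Reweighted penalties, alternating regressions and sum-of-squares relaxations subject to \eqref{eq:norm} fit in the same way. The answer contains the whole matrix $Z$, so a rounding step may use all auxiliary variables.
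\end{remark}

\section{Computational Lower Bounds}\label{sec:lower}

Let $\eta\in(0,1]$ be the accuracy of the solver relative to the signal, and define
\[
\eps=\eta\lambda,\qquad k_*=\min\Big\{\frac{s^2}{D(R)},\ p,\ m,\ \eta n\lambda\Big\}.
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $R\ge n\ge16$, and assume
\begin{equation}\label{eq:cond}
s\le n\lambda^2\le\frac{c\,\eta^2k_*}{(\log n)^8},\qquad B\le c\,\eta^2k_*^2,\qquad \log T\le c\,\eta^2s .
\end{equation}
Put $\delta_n=C(\lambda^2+s^{-1}+e^{-c\eta^2s})$. There are a prior $\pi$ on pairs of $s$-sparse unit vectors and, for each pair $(u,v)$, an $\eps$-solver, such that every $(R,B,T)$-procedure satisfies the following.
\begin{enumerate}
\item[(i)] Draw $(u,v)\sim\pi$ and the data from $\Prob_{u,v}$. The joint law of $(u,v)$ and the transcript is within $\delta_n$ in total variation of $\pi\otimes\mathbb Q$. Here $\mathbb Q$ is the law of the transcript under $\Prob_0$ with an exact solver.
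\item[(ii)] For some $(u,v)$ in the support of $\pi$, we have $\Prob_{u,v}\{L(\widehat u,u)\ge1/2\}\ge1-2\delta_n$.
\end{enumerate}
\end{thm}

Part (i) excludes detection as well as estimation. Note that \eqref{eq:cond} forces $\lambda\le c\eta^3/(\log n)^8$. On the polynomial scale, substitution in \eqref{eq:cond} gives a simpler statement.

\begin{corollary}
Fix $a>0$, and suppose that $\lambda\le n^{-a}$ and $s\le n\lambda^2\le n^{-a}\min\{s^2,p,m\}$. Let $R,T\le\exp(n^{a/2})$ and $B\le n^{a/2}(n\lambda^2)^2$. For every $(R,B,T)$-procedure there are a model in $\mathcal F(s,p,m,\lambda;M)$ and an $n^{-a/5}\lambda$-solver under which $L(\widehat u,u)\ge1/2$ with probability tending to one.
\end{corollary}

\begin{remark}
The theorem is not a lower bound for all polynomial-time algorithms. It applies to methods whose guarantee holds for every near-optimal primal solution. It says nothing about methods that use $\Sxy$ at finer accuracy, or in the constraints. Some tolerance is unavoidable, since with exact values a procedure could read $\Sxy$ entry by entry and then search exhaustively. We do not treat correlations of constant order. For unequal sparsities $s_u,s_v$ the theorem applies with $s=s_u\wedge s_v$, which gives the product $s_us_v$ only when they are comparable.
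\end{remark}

\section{Matching Procedures}\label{sec:upper}

For $1\le\ell\le s\le p\wedge m$, let $\Omega_\ell(F)$ be the least value of $\sum_j\|F_j\|_*$ over decompositions $F=\sum_jF_j$ in which each $F_j$ is supported on an $\ell\times\ell$ submatrix. This norm is due to Richard, Obozinski and Vert \cite{ROV}. Consider
\begin{equation}\label{eq:upper}
\max_F\ \ip{\Sxy}F\quad\text{subject to}\quad\|\Sx^{1/2}F\Sy^{1/2}\|_*\le1,\quad\Omega_\ell(F)\le4Ms/\ell .
\end{equation}
With one semidefinite block for each submatrix, this program has size at most $(p+m)^{C\ell}$. Given an answer $\widehat F$, let $\widehat\xi$ be a leading left singular vector of $\Sx^{1/2}\widehat F\Sy^{1/2}$. Let $\widehat u$ minimize $\|\Sx^{1/2}a-\widehat\xi\|$ over $\|a\|_1\le\sqrt{Ms}$.

\begin{thm}\label{thm:upper}
Put $\Delta^2=s^2\log(p+m)/(\ell n\lambda^2)$. There are $c,C$ depending only on $M$ such that the following holds if $\Delta\le c$. For every model in $\mathcal F(s,p,m,\lambda;M)$, with probability at least $1-C/(p+m)-Ce^{-cn}$, every $\eta\lambda$-answer to \eqref{eq:upper} gives $L(\widehat u,u)\le C(\eta+\Delta)$.
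\end{thm}

Take $\eta$ to be a small constant. A single call then attains small loss with $\log R$ of order $(1+s^2/(n\lambda^2))\log^2(p+m)$, if $n\lambda^2\ge Cs\log(p+m)$. In the range of Theorem \ref{thm:lower}, adaptivity and rounding can therefore save only logarithmic factors in $\log R$.

The next result shows what happens when calls may carry a whole matrix.

\begin{proposition}\label{prop:bits}
Let $p,m\le n$ and $1/n\le\eps\le1$. There is a procedure with $R\le p+m+1$, $B\le Cpm\log n$ and $T\le 2n^3+1$ which, given any $\eps$-solver, can afterwards compute an $8\eps$-answer to every program of any size.
\end{proposition}

By Theorem \ref{thm:upper} with $\ell=s$, this procedure succeeds at the statistical threshold. When $p=m=k_*$, the condition on $B$ in \eqref{eq:cond} is thus sharp up to a factor of order $\eta^{-2}\log n$.

\section{Near-Optimal Sets of Random Programs}\label{sec:geometry}

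Let $\mathcal Y\subset\R^N$ be compact and convex with $w(\mathcal Y)\le w_0$, where $w_0>0$. A nonempty compact convex set $\mathcal K\subset\mathcal Y\times\R$ defines the problem of maximizing $\ip zy-t$ over $(y,t)\in\mathcal K$. For $\epsilon\ge0$, let $S_\epsilon(z)$ be the set of $y$ that occur in a pair whose value is within $\epsilon$ of the maximum. This set is compact and convex.

With $\varphi$ the standard Gaussian density on $\R^N$, the \emph{Wills functional} of a compact set is
\[
\mathcal W(S)=\int_{\R^N}\max_{y\in S}\varphi(z-y)\,dz .
\]
The inequality of McMullen and Vitale \cite{McM,Vitale} states that $\mathcal W(S)\le e^{w(S)}$ for compact convex $S$. Our first result localizes it to near-optimal sets.

\begin{thm}\label{thm:wills}
Let $G$ be standard Gaussian in $\R^N$ and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] For every $a>0$, $\ \E\,\mathcal W(aS_\epsilon(G))\le\exp(2a\sqrt{\epsilon w_0})$.
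\item[(ii)] Fix $2^B$ such problems, where $B\ge1$ is an integer. With probability at least $1-2e^{-B}$, each of them has a subspace $H$ of codimension less than $2B$, depending on $G$, such that
\[
w(\Pi_HS_\epsilon(G))\le C\sqrt{\epsilon w_0}\,\log^2(2N).
\]
\end{enumerate}
\end{thm}

The second ingredient concerns one fixed set. A set of small size and small width cannot correlate with a signal whose low-order overlap moments are small.

\begin{thm}\label{thm:compare}
There are absolute constants $C_0,C$ with the following property. Let $R\ge N\vee16$. Let $x$ be a random vector in $\R^N$ with finite support, and $\tilde x$ an independent copy. Assume
\begin{equation}\label{eq:mom}
\E|\ip x{\tilde x}|^d\le d!\qquad\text{for all integers }1\le d\le C_0D(R).
\end{equation}
Then every nonempty compact set $S$ of size at most $R$ in the unit ball satisfies
\[
\E h_S(x)\le C\big(w(S)+\sqrt{\log R}\big).
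\]
\end{thm}

Theorem \ref{thm:compare} belongs to the line of work in \cite{LRS,HKPRSS,OAI,KL,BI}, and its last step is a form of pseudo-calibration \cite{BHKKMP}. See also \cite{Hsieh,RandSDP} for other rigorous consequences of low-degree bounds. We claim no priority for single-program bounds of this kind, and include a proof because we need this form. The two theorems combine as follows.

\begin{corollary}\label{cor:both}
In Theorem \ref{thm:wills}(ii), suppose that $\mathcal Y$ lies in the unit ball and that each $\mathcal K$ has size at most $R-1$. Let $x$ and $R$ be as in Theorem \ref{thm:compare}, with $\E xx'\preceq\sigma^2I$. With probability at least $1-2e^{-B}$ over $G$, all $2^B$ problems satisfy
\[
\E_x\,h_{S_\epsilon(G)}(x)\le C\big(\sqrt{\epsilon w_0}\log^2(2N)+\sqrt{\log R}+\sigma\sqrt B\big).
\]
\end{corollary}

\begin{proof}
The set $S=S_\epsilon(G)$ is obtained by adding one linear inequality and projecting, so $\Pi_HS$ has size at most $R$. Also $h_S(x)\le h_{\Pi_HS}(x)+\|\Pi_{H^\perp}x\|$ and $\E\|\Pi_{H^\perp}x\|^2\le2B\sigma^2$.
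\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

The proof has five steps. We couple the data with uncorrelated data having the same marginal sample covariances. We then isolate a Gaussian block in the uncorrelated data and apply Corollary \ref{cor:both} to it. Finally we check that exact answers for the uncorrelated data are $\eps$-answers for the true data.

Let $c_1\le1/100$ be a small absolute constant. It is fixed first, and $c$ is then chosen small in terms of $c_1$. Let $k$ be the largest multiple of $s$ not exceeding $c_1k_*$. By \eqref{eq:cond},
\[
s\le n\lambda^2\le c_1k_*/2\le k\le n/100 .
\]
Repeating programs if necessary, we may take $B=\lceil c\eta^2k_*^2\rceil$. Then $s\le B\le 2c\eta^2k_*^2$.

\medskip\noindent\textbf{Step 1. The prior.}
Split the first $k$ coordinates into $s$ blocks of equal length. Independently in each block, $u$ has one entry $\pm s^{-1/2}$, with uniform position and sign. All other entries are zero. Let $v$ be an independent vector of the same kind. We identify $u,v$ with vectors in $\R^k$ when convenient. Then $\E uu'=I_k/k$.

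For an independent copy $\tilde u$, the overlap $\ip u{\tilde u}$ is a sum of independent symmetric terms bounded by $1/s$, with total variance $1/k$. By Bernstein's inequality its $L^d$ norm is at most $C(\sqrt{d/k}+d/s)$. This is at most $C\sqrt{d/k}$ when $dk\le s^2$. Hence, for a small absolute $c_0$ and small $c_1$, the vector
\[
x=c_0\sqrt k\,uv'\in\R^{k\times k}
\]
satisfies \eqref{eq:mom} with $R^2$ in place of $R$. Its covariance is $c_0^2/k$ times the identity.

\medskip\noindent\textbf{Step 2. The coupling.}
Let $(X,Y^0)\sim\Prob_0$ be independent of $(u,v)$. Put $a=Xu$, $\xi=a/\|a\|$ and $b^0=Y^0v$. Given $(u,v,X)$, we couple $b^0\sim N(0,I_n)$ with $b\sim N(\lambda a,(1-\lambda^2)I_n)$. Both laws are invariant under rotations fixing $\xi$. Each vector is therefore described by its length, its cosine with $\xi$, and an independent uniform unit vector $\zeta\perp\xi$. We use the same $\zeta$ for both and couple the lengths maximally. The extra randomness is independent of everything else.

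The probability that the lengths differ is the total variation distance between the law of $(\|a\|,\|b\|)$ and the product of its marginals. Radial functions have an orthonormal basis with one element in each even Hermite degree $2j$. The conditional expectation operator of the pair $(a,b)$ multiplies that element by $\lambda^{2j}$. So the $\chi^2$ divergence is $\sum_{j\ge1}\lambda^{4j}$, and the lengths differ with probability at most $\lambda^2$.

By Chebyshev's inequality, the cosines of $b^0$ and $b$ with $\xi$ are at most $\lambda/4$ and $2\lambda$ in absolute value, except with probability $C/(n\lambda^2)\le C/s$. Let $Q$ be the rotation in the plane of $\xi,\zeta$ that takes the direction of $b^0$ to that of $b$. On this event,
\begin{equation}\label{eq:Q}
Q-I=\sin\alpha\,(\xi\zeta'-\zeta\xi')+(\cos\alpha-1)(\xi\xi'+\zeta\zeta'),\qquad|\alpha|\le3\lambda .
\end{equation}
Set $Y=bv'+QY^0(I-vv')$. Given $(u,v)$, the matrix $Y^0(I-vv')$ is independent of $(X,b^0,b)$, and its law is invariant under left rotations. Hence $(X,Y)\sim\Prob_{u,v}$. When the lengths agree we have $Y=QY^0$. The two data sets then have the same $\Sx,\Sy$, and so the same library.

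\medskip\noindent\textbf{Step 3. A Gaussian block.}
Write the first $k$ columns of $X$ and $Y^0$ in polar form as $E_xH_x$ and $E_yH_y$. Here $E_x,E_y\in\R^{n\times k}$ have orthonormal columns and $H_x,H_y$ are positive definite. Put
\[
\Theta=E_x'E_y,\qquad\bar E_y=(I-E_xE_x')E_y(I-\Theta'\Theta)^{-1/2}.
\]
Let $\Gamma$ be the orthogonal map that has the matrix
\[
\begin{pmatrix}(I-\Theta\Theta')^{1/2}&\Theta\\-\Theta'&(I-\Theta'\Theta)^{1/2}\end{pmatrix}
\]
in the orthonormal system $(E_x,\bar E_y)$, and is the identity on its complement. Then $\Gamma\bar E_y=E_y$. Put $\bar Y=\Gamma'Y^0$.

We claim that $\Theta$ is independent of $(X,\bar Y)$. Condition on $X$. The frame $E_y$ is uniform and independent of $H_y$. Orthogonal maps fixing $E_x$ preserve its law, fix $\Theta$, and act transitively on the values of $\bar E_y$. So $\Theta$, $\bar E_y$ and $H_y$ are independent. The first $k$ columns of $\bar Y$ are $\bar E_yH_y$. The others are standard Gaussian and independent of these three matrices. Finally, the law of $\Theta$ does not depend on $X$. This proves the claim.

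The law of $\Theta$ is that of $G(\widetilde G'\widetilde G)^{-1/2}$, where $\widetilde G$ is an $n\times k$ standard Gaussian matrix with top $k\times k$ block $G$. Enlarging the probability space, we may assume that $\Theta$ equals this matrix, that $\widetilde G$ is independent of $(X,\bar Y,\omega)$, and that $(u,v)$ is independent of all of these. Standard bounds on Gaussian singular values \cite{DS} give, except with probability $Ce^{-k/2}$,
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\op{\Gamma-I-n^{-1/2}(E_xG\bar E_y'-\bar E_yG'E_x')}\le Ck/n,\\
\op{\Gamma-I}+\op{n^{-1/2}H_x-I}+\op{n^{-1/2}H_y-I}\le C\sqrt{k/n}.
\end{gathered}
\end{equation}
Since $\lambda\le\sqrt{k/n}$, it follows that $\|\xi-E_xu\|+\|\zeta-\bar E_yv\|\le C\sqrt{k/n}$. With \eqref{eq:Q}, this gives
\begin{equation}\label{eq:QG}
\op{(Q-I)\Gamma-\sin\alpha\,(E_xuv'\bar E_y'-\bar E_yvu'E_x')}\le Ck/n .
\end{equation}

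Now take a program in the library of the uncorrelated data. As $\bar Y'\bar Y=Y^{0\prime}Y^0$, this library is a function of $(X,\bar Y,\omega)$. Define
\[
\Xi(Z)=\frac1nXF(Z)\bar Y',\qquad A(Z)=\frac12E_x'\big(\Xi(Z)-\Xi(Z)'\big)\bar E_y,
\]
\[
g(Z)=\Tr\Xi(Z)-\mathrm{pen}(Z)+2n^{-1/2}\ip G{A(Z)}.
\]
By \eqref{eq:norm}, both $\Xi(Z)$ and $A(Z)$ have nuclear norm at most one. The objective for the uncorrelated data is $f^0=\ip\Gamma\Xi-\mathrm{pen}$. When $Y=QY^0$, the objective for the true data is $f=\ip{Q\Gamma}\Xi-\mathrm{pen}$. Since $k/n\le c_1\eps$ and $c_1$ is small, \eqref{eq:Gamma} and \eqref{eq:QG} give, for every program and every feasible $Z$,
\begin{equation}\label{eq:close}
|f^0(Z)-g(Z)|\le\frac\eps{10},\qquad|f(Z)-g(Z)|\le6\lambda\,|u'A(Z)v|+\frac\eps{10}.
\end{equation}

\medskip\noindent\textbf{Step 4. The near-optimal sets miss the signal.}
For each program let $\mathcal Z_\eps=\{Z\in\mathcal Z:g(Z)\ge\max g-\eps\}$ and $S=A(\mathcal Z_\eps)$. Condition on $(X,\bar Y,\omega)$ and apply Corollary \ref{cor:both}. We take $\mathcal Y$ to be the nuclear norm unit ball of $\R^{k\times k}$, so $w_0=2\sqrt k$. The tolerance is $\epsilon=\eps\sqrt n/2$ and the size parameter is $R^2$. Except with probability $2e^{-B}$, every program in the library satisfies
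\[
\E_{u,v}\,h_S(uv')\le C\Big\{\big(\eta\lambda\sqrt{n/k}\big)^{1/2}\log^2n+\sqrt{\frac{\log R}k}+\frac{\sqrt B}k\Big\}\le Cc^{1/4}\eta\le\frac\eta{120}.
\]
The first and third terms are bounded by \eqref{eq:cond}. For the second we used $\log R\le s^2/k_*$ and $s\le c\eta^2k_*$.

We use the following concentration inequality \cite[Theorem 6.7]{BLM}. Let $h$ be a function of independent variables, and let $h_i$ be its infimum over the $i$th variable. If $\sum_i(h-h_i)^2\le\varsigma$ always, then $\Prob\{h>\E h+t\}\le e^{-t^2/(2\varsigma)}$. Apply this to $h=h_S(uv')$ as a function of the $2s$ blocks. If $A\in S$ attains the maximum, then
\[
\sum_i(h-h_i)^2\le\frac4s\big(\|Av\|^2+\|A'u\|^2\big)\le\frac8s .
\]
The variable $h_S(-uv')$ has the same law. So, for a fixed program, the bound
\begin{equation}\label{eq:miss}
\max_{Z\in\mathcal Z_\eps}|u'A(Z)v|\le\eta/60
\end{equation}
fails with probability at most $2e^{-2c\eta^2s}$ over $(u,v)$, if $c$ is small.

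Run the procedure on $(X,Y^0)$, answering each call with the exact value and the exact maximizer $Z^0$ of least Frobenius norm. This run and all the sets $S$ are independent of $(u,v)$. Hence \eqref{eq:miss} holds for all $T$ programs called in this run, except with probability $2Te^{-2c\eta^2s}\le2e^{-c\eta^2s}$.

\medskip\noindent\textbf{Step 5. The answers are valid.}
Suppose that all the above events hold, and consider a called program. By \eqref{eq:close} and \eqref{eq:miss}, $|f-g|\le\eps/5$ on $\mathcal Z_\eps$. Let $Z_*$ maximize $g$. If $Z\notin\mathcal Z_\eps$, the segment from $Z_*$ to $Z$ contains a point $Z_1$ with $g(Z_1)=\max g-\eps$. Then $f(Z_1)<f(Z_*)$, and so $f(Z)<f(Z_*)$ because $f$ is affine. Thus $f$ is maximized in $\mathcal Z_\eps$, and $|\max f-\max g|\le\eps/5$.

By \eqref{eq:close}, $g(Z^0)\ge\max g-\eps/5$, so $Z^0\in\mathcal Z_\eps$. Therefore
\[
f(Z^0)\ge\max f-3\eps/5,\qquad|\max f^0-\max f|\le3\eps/10 .
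\]
So $(Z^0,\max f^0)$ is an $\eps$-answer for the true data.

The solver for $(u,v)$ first draws $Y^0$ from its conditional law given $(u,v,X,Y)$. It returns the above answer whenever $Y^{0\prime}Y^0=Y'Y$ and that answer is valid. Otherwise it returns an exact answer. By induction on the calls, the transcript equals that of the run on $(X,Y^0)$, except with probability $\delta_n$. This proves (i).

For (ii), note that $L(\widehat u,u)\ge1-\ip{\widehat u}u^2/\|\widehat u\|^2$, where the ratio is read as zero if $\widehat u=0$. If $\widehat u$ is independent of $u$, the ratio has mean at most $1/k$. Markov's inequality, part (i) and averaging over $\pi$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:wills}}

\noindent\textbf{Step 1. Part (i).}
If $\epsilon\ge w_0$, the claim follows from $S_\epsilon(G)\subset\mathcal Y$. Otherwise put $\tau=\sqrt{\epsilon/w_0}$, $\rho=\sqrt{1-\tau^2}$ and $r=a\tau$. Let $\varphi_\tau$ be the density of $N(0,\tau^2I)$. A change of variables gives
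\begin{equation}\label{eq:W}
\E\,\mathcal W(aS_\epsilon(G))=\iint\max_{y\in S_\epsilon(g)}\varphi(g)\,\varphi_\tau(z-ry-\rho g)\,dg\,dz .
\end{equation}
By the symmetry of a correlated Gaussian pair,
\begin{equation}\label{eq:rev}
\varphi(g)\,\varphi_\tau(z-ry-\rho g)=\varphi(z-ry)\,\varphi_\tau(g-\rho z+\rho ry).
\end{equation}

Fix $z$. Let $(y_z,t_z)$ maximize $\ip{\rho z}y-t-\rho r\|y\|^2/2$ over $\mathcal K$, and put $g_z=\rho z-\rho ry_z$. By first-order optimality, $(y_z,t_z)$ maximizes $\ip{g_z}y-t$ over $\mathcal K$. Let $y\in S_\epsilon(g)$. Adding the two optimality inequalities gives $\ip{g-g_z}{y-y_z}\ge-\epsilon$. Hence
\[
\|g-\rho z+\rho ry\|^2=\|g-g_z+\rho r(y-y_z)\|^2\ge\|g-g_z\|^2-2r\epsilon .
\]
By \eqref{eq:rev}, the integrand in \eqref{eq:W} is at most
\[
e^{r\epsilon/\tau^2}\,\varphi_\tau(g-g_z)\,\max_{y\in\mathcal Y}\varphi(z-ry).
\]
Integrating over $g$ and then over $z$, we obtain
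\[
\E\,\mathcal W(aS_\epsilon(G))\le e^{r\epsilon/\tau^2}\mathcal W(r\mathcal Y)\le\exp(a\epsilon/\tau+a\tau w_0)=\exp(2a\sqrt{\epsilon w_0}).
\]

\noindent\textbf{Step 2. Volumes of projections.}
Put $w_1=\sqrt{\epsilon w_0}$ and $S=S_\epsilon(G)$. By (i) and Markov's inequality, $\mathcal W(jS/w_1)>e^{4j}$ has probability at most $e^{-2j}$. We exclude this event for all $2^B$ problems and all integers $j\ge B$, at a total cost of at most $2e^{-B}$.

If $E$ is a subspace of dimension $j$ and $S'$ is compact, then $\mathcal W(S')\ge(2\pi)^{-j/2}\vol_j(\Pi_ES')$. Indeed, for each $z_1\in\Pi_ES'$ choose $y\in S'$ with $\Pi_Ey=z_1$, and integrate over the fiber $z_1+E^\perp$. The Rogers--Shephard inequality \cite{RS} gives $\vol_j(\Pi_E(S-S))\le4^j\vol_j(\Pi_ES)$. Let $\mathcal B$ be the sum of $S-S$ and a sufficiently small ball. It is a symmetric convex body, and
\begin{equation}\label{eq:vol}
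\vol_j(\Pi_E\mathcal B)\le(Cw_1/j)^j\qquad\text{whenever }\dim E=j\ge B .
\end{equation}

\noindent\textbf{Step 3. From volume to width.}
This step is the halving argument of Milman and Pisier \cite{MP}. We use the $\ell$-position theorem \cite[Chapters 2--3]{Pisier}: for a symmetric convex body $\mathcal C$ in dimension $d$, with gauge $\|\cdot\|_{\mathcal C}$, there is a positive definite $J$ such that
\[
\E h_{\mathcal C}(J\gamma)=1,\qquad\E\|J^{-1}\gamma\|_{\mathcal C}\le Cd\log(2d),
\]
where $\gamma$ is standard Gaussian.

Let $E$ have dimension $d\ge2B$, and apply this to $\mathcal C=\Pi_E\mathcal B$. Split $E=E_1\oplus E_2$, where $E_2$ is spanned by eigenvectors for the $j=\lfloor d/2\rfloor$ smallest eigenvalues of $J$. Let $t$ be the largest of these $j$ eigenvalues. The Gaussian expectation of a convex function increases with the covariance, so
\[
w(\Pi_{E_1}\mathcal B)\le1/t,\qquad\E\|\Pi_{E_2}\gamma\|_{\mathcal C}\le\theta:=Ctd\log(2d).
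\]
With probability at least $1/2$, the vector $\Pi_{E_2}\gamma$ lies in $2\theta(\mathcal C\cap E_2)\subset2\theta\,\Pi_{E_2}\mathcal B$. Its density is at most one, so \eqref{eq:vol} gives $1/2\le(C\theta w_1/j)^j$. Hence $1/t\le Cw_1\log(2d)$.

Start from $E=\R^N$, replace $E$ by $E_2$, and repeat until $\dim E<2B$. There are at most $\log_2N$ rounds. Let $H$ be the sum of the spaces $E_1$ that were removed. Then
\[
w(\Pi_HS)\le w(\Pi_H\mathcal B)\le\sum w(\Pi_{E_1}\mathcal B)\le Cw_1\log^2(2N).
\]
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:compare}}

Let $P_tA(z)=\E A(e^{-t/2}z+\sqrt{1-e^{-t}}\,G)$. All $L^q$ norms refer to the standard Gaussian measure, with the Frobenius norm on values. We first show that smoothing brings a positive semidefinite function close to a positive semidefinite polynomial.

\begin{lemma}\label{lem:smooth}
Let $t_*=1+\log24$, and let $K=2^\iota$ with $\iota\ge1$ an integer. Let $A$ be a measurable matrix function on $\R^N$ with $A\succeq0$ and $\Tr A\le1$. There is a matrix polynomial $\Phi$ of degree at most $CK\iota^3$ with $\Phi(z)\succeq0$ for all $z$ and $\|P_{t_*}A-\Phi\|_{L^2}\le C2^{-K/4}$.
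\end{lemma}

\begin{proof}
A \emph{factor} is a square integrable matrix function $V$ with countably many columns. Write $[V]=VV'$ and $\mu(A)=\E\Tr A(G)$. Let $\tau_D(V)$ be the squared $L^2$ norm of the part of $V$ of Hermite degree greater than $D$. Placing factors side by side adds both $[V]$ and $\tau_D(V)$.

\medskip\noindent\textbf{Step 1. Smoothing and splitting a factor.}
Expand $V(e^{-t/2}z+\sqrt{1-e^{-t}}\,g)$ in the orthonormal Hermite basis in $g$, and place the coefficients side by side. This gives a factor $V^t(z)$ with $[V^t]=P_t[V]$. Put $q=1-e^{-t}$. If the degree $d$ part of $V$ has squared norm $m_d$, the Hermite addition formula shows that the part of degree $d-j$ in $z$ and $j$ in $g$ has squared norm
\begin{equation}\label{eq:bin}
m_d\,\Prob\{\mathrm{Bin}(d,q)=j\}.
\end{equation}
In particular $\tau_D(V^t)\le\tau_D(V)$.

For $0<\delta\le1$, let $V^-$ consist of the columns of $V^t$ with $j\le(1+\delta/2)qD$, and let $V^+$ consist of the rest. Then $P_t[V]=[V^-]+[V^+]$. Chernoff's bounds and \eqref{eq:bin} give
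\begin{equation}\label{eq:split}
\mu([V^+])\le\tau_D(V)+\kappa\mu([V]),\qquad\tau_{(1+\delta)D}(V^-)\le\kappa\mu([V]),\qquad\kappa=e^{-\delta^2qD/32}.
\end{equation}

\noindent\textbf{Step 2. A doubling argument.}
For a large absolute $C_1$, define
\[
\beta=12^{-4},\qquad e_i=\tfrac13(6\beta)^{2^i},\qquad D_i=C_1K\iota^3(1+1/\iota)^i,
\]
\[
t_0=\frac1{2K},\qquad r_i=\frac{2^i}{K\iota},\qquad t_{i+1}=2t_i+r_i .
\]
Then $t_\iota=1$ and $D_\iota\le3C_1K\iota^3$. We claim that for $0\le i\le\iota$, whenever $0\preceq A\preceq\Lambda I$, there are factors $V_0,\dots,V_{2^i}$ with
\begin{equation}\label{eq:ind}
P_{t_i}A=\sum_j[V_j],\qquad[V_j]\preceq\Lambda_jI:=\binom{2^i}j4^{-j}\Lambda I,\qquad\sum_j\beta^j\tau_{D_i}(V_j)\le e_i\mu(A).
\end{equation}

For $i=0$, put $\bar A=P_{t_0}A$, $V_0=\bar A/\sqrt\Lambda$ and $V_1=(\bar A-\bar A^2/\Lambda)^{1/2}$. The first two properties are immediate. For the third, $\tau_{D_0}(V_1)\le\mu(A)$ and
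\[
\tau_{D_0}(V_0)\le e^{-t_0D_0}\mu(A^2)/\Lambda\le\beta\mu(A).
\]

Assume the claim for some $i<\iota$. Split each $V_j$ as in Step 1, with $t=r_i$, $D=D_i$ and $\delta=1/\iota$. Since $q\ge r_i/2$, we have $\kappa\le\exp(-C_12^i/64)\le e_i^2$. By \eqref{eq:split},
\[
\sum_j\beta^j\mu([V_j^+])\le2e_i\mu(A),\qquad\sum_j\tau_{D_{i+1}}(V_j^-)\le e_i^2\mu(A).
\]
Apply the claim for $i$ to each $[V_j^+]\preceq\Lambda_jI$, obtaining factors $V_{j,l}$. Append $(V_j^-)^{t_i}$ to $V_{j,0}$. The enlarged factor still satisfies $[V_{j,0}]\preceq P_{t_i+r_i}[V_j]\preceq\Lambda_jI$. Now group the factors by the value of $j+l$. The sum of all $[V_{j,l}]$ is $P_{t_{i+1}}A$. The second property follows from Vandermonde's identity. The weighted sum of the tails is at most $(2e_i^2+e_i^2)\mu(A)=e_{i+1}\mu(A)$. This proves the claim.

Take $i=\iota$ and $\Lambda=1$, and write $D=D_\iota$. Let $A^\flat$ be the sum of the $[V_j]$ with $j\ge3K/4$, and collect the other factors in $V$. Then
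\[
P_1A=A^\flat+[V],\qquad0\preceq A^\flat\preceq2^{-K/2}I,\qquad\tau_D(V)\le\beta^{-3K/4}(6\beta)^K=2^{-K}.
\]

\noindent\textbf{Step 3. Truncation.}
Smooth once more with $e^{-t}=1/24$, and now split $V^t$ according to whether $j\le D$. This gives
\[
P_{t_*}A=P_tA^\flat+[V^+]+[V^-].
\]
All three terms are positive semidefinite, so each has trace at most one. Hence $\|P_tA^\flat\|_{L^2}^2\le2^{-K/2}$ and $\|[V^+]\|_{L^2}^2\le\mu([V^+])\le2^{-K}$.

By \eqref{eq:bin}, the degree $a$ part of $V^-$ has squared $L^2$ norm at most $2^{a+D}24^{-a}$. By Gaussian hypercontractivity, its $L^4$ norm is at most $3^{a/2}$ times its $L^2$ norm, and so at most $2^{D/2-a}$. Let $U$ be the part of $V^-$ of degree at most $D$. Then $\|V^--U\|_{L^4}\le2^{1-D/2}$. As $\fn{V^-}\le1$ pointwise,
\[
\|[V^-]-[U]\|_{L^2}\le2\|V^--U\|_{L^2}+\|V^--U\|_{L^4}^2\le C2^{-D/2}.
\]
Take $\Phi=[U]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
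Put $b=w(S)+4\sqrt{\log R}$ and $\mathcal E=\{z:h_S(z)\vee h_S(-z)\le b\}$. By Gaussian concentration, $\Prob\{G\notin\mathcal E\}\le2R^{-8}$. For each value of $x$, choose $y_x\in S$ with $\ip x{y_x}=h_S(x)$.

We use the standard factorization and rescaling of slacks \cite{GPT,BDP}. After restricting to a subspace, the spectrahedron describing $S$ contains a positive definite matrix. Strong duality then gives positive semidefinite matrices $A_0(z)$ and $Z_x$, of order at most $R+1$, with
\[
b-\ip z{y_x}=\ip{A_0(z)}{Z_x}\qquad(z\in\mathcal E).
\]
Taking $A_0(z)$ of least norm makes it measurable. Restrict to the sum of the ranges of the $Z_x$, and let $\bar Z$ maximize the determinant over their convex hull. After a congruence we may assume $\bar Z=I$. First-order optimality gives $\Tr Z_x\le R+1$, and $\Tr A_0(z)=\ip{A_0(z)}{\bar Z}\le2b$.

Let $A=A_0/(2b)$ on $\mathcal E$ and $A=0$ elsewhere. Apply Lemma \ref{lem:smooth}, with $K$ the least power of two that is at least $4\log_2R$. The resulting $\Phi$ has degree at most $D=C_0D(R)$, which defines $C_0$. Put $\rho=e^{-t_*/2}$. Apply $P_{t_*}$ to the identity
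\[
2b\ip{A(z)}{Z_x}=\mathbf 1_{\mathcal E}(z)(b-\ip z{y_x}),
\]
and keep the Hermite degrees up to $D$. We obtain the polynomial identity
\begin{equation}\label{eq:poly}
2b\ip{\Phi(z)}{Z_x}=b-\rho\ip z{y_x}+\ip{e(z)}{\psi_x}.
\end{equation}
Here $\psi_x=(2bZ_x,b,y_x)$, and $e$ is the part of degree at most $D$ of
\[
\big(\Phi-P_{t_*}A,\ -P_{t_*}\mathbf 1_{\mathcal E^c},\ P_{t_*}(z\mathbf 1_{\mathcal E^c})\big).
\]
We have $\|\psi_x\|\le CbR$ and $\|e\|_{L^2}\le C/R+C\sqrt N\,\Prob\{G\notin\mathcal E\}^{1/4}\le C/R$.

Evaluate \eqref{eq:poly} at $z=x/2+G$ and take expectations. The left side is nonnegative. Let $\ell_x$ be the part of degree at most $D$ of the likelihood ratio of $N(x/2,I)$ to $N(0,I)$. Its Hermite expansion gives $\E_G\,\ell_x\ell_{\tilde x}=\sum_{d\le D}\ip x{\tilde x}^d/(4^dd!)$. By the Cauchy--Schwarz inequality and \eqref{eq:mom},
\[
\E\ip{e(x/2+G)}{\psi_x}=\E_G\ip{e(G)}{\E_x\psi_x\ell_x(G)}\le\|e\|_{L^2}\max_x\|\psi_x\|\Big(\sum_{d\ge0}4^{-d}\Big)^{1/2}\le Cb .
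\]
Therefore $\rho\,\E h_S(x)/2\le Cb$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:bits}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Constants here depend on $M$. As in \cite{GMZ}, we compare $\Sxy$ with $\lambda_1\Sx uv'\Sy$. Use Bernstein's inequality, a net on each support, and a union bound. With probability at least $1-C/(p+m)$, each of
\[
|a'(\Sxy-\Sigma_{xy})b|,\quad|a'(\Sx-\Sigma_x)u|,\quad|b'(\Sy-\Sigma_y)v|,\quad|u'\Sx u-1|,\quad|v'\Sy v-1|
\]
is at most $C\sqrt{\ell\log(p+m)/n}=C\lambda\Delta\ell/s$, for all $\ell$-sparse unit vectors $a,b$. So every $\ell\times\ell$ submatrix of $\Sxy-\lambda_1\Sx uv'\Sy$ has operator norm at most $C\lambda\Delta\ell/s$. Hence every feasible $F$ satisfies
\[
|\ip{\Sxy}F-\lambda_1u'\Sx F\Sy v|\le C\lambda\Delta .
\]

Let $\xi,\zeta$ be the unit vectors along $\Sx^{1/2}u$ and $\Sy^{1/2}v$. Cutting $u$ and $v$ into $\lceil s/\ell\rceil$ pieces gives $\Omega_\ell(uv')\le\lceil s/\ell\rceil\|u\|\|v\|\le2Ms/\ell$. So $uv'/(\|\Sx^{1/2}u\|\|\Sy^{1/2}v\|)$ is feasible. Compare the answer with this point, and write $\widehat\Xi=\Sx^{1/2}\widehat F\Sy^{1/2}$. We get $\xi'\widehat\Xi\zeta\ge1-C(\eta+\Delta)$. Since $\fn{\widehat\Xi}\le1$, it follows that $\fn{\widehat\Xi-\xi\zeta'}^2\le C(\eta+\Delta)$.

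The best rank-one approximation of $\widehat\Xi$ is at most twice as far from $\xi\zeta'$. After a choice of sign, this gives $\|\widehat\xi-\Sx^{1/2}u\|^2\le C(\eta+\Delta)$. As $\|u\|_1\le\sqrt{Ms}$, we obtain $\|\Sx^{1/2}(\widehat u-u)\|^2\le C(\eta+\Delta)$. Finally, by \cite[Theorem 1]{RWY}, with probability at least $1-Ce^{-cn}$,
\[
\|\Sigma_x^{1/2}a\|\le4\|\Sx^{1/2}a\|+36\sqrt{M\log p/n}\,\|a\|_1\qquad\text{for all }a .
\]
Apply this to $a=\widehat u-u$ and use $s\log p/n\le\Delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bits}]
Put $O=\Sx^{-1/2}\Sxy\Sy^{-1/2}$, so that $\fn O^2\le n$. Starting from $W=0$, call the program that maximizes $\ip{O-W}\Xi$ over $\|\Xi\|_*\le1$. Its value is $\op{O-W}$. If the returned value is at most $3\eps$, stop. Then $\op{O-W}\le4\eps$.

Otherwise the returned $\Xi$ has $\ip{O-W}\Xi>\eps$, so replacing $W$ by $W+\eps\Xi$ lowers $\fn{O-W}^2$ by at least $\eps^2$. Round the entries of $W$ to a grid of mesh $n^{-4}/10$. The decrease is still at least $\eps^2/2$. Hence there are at most $2n^3+1$ calls, and each $W$ is specified by $Cpm\log n$ bits. By \eqref{eq:norm}, replacing $O$ by the final $W$ changes the objective of any program by at most $4\eps$. Solving the modified program gives an $8\eps$-answer.
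\end{proof}

\end{document}
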